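\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\perr}{p_{\sf err}}
\newcommand{\pml}{p_{\sf ML}}
\newcommand{\psep}{p_{\sf sep}}
\newcommand{\dsep}{d_{\sf sep}}

\begin{document}
\title{High-SNR Limits of Blind Grassmann Constellation Recognition in Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-antenna receiver can recognize an unknown Grassmann constellation by clustering the symbols it receives. Du, Zhu, Zhang and Huang bounded the probability that these symbols are separable, after replacing the channel singular values by their mean. We treat the Rayleigh channel itself, at high signal-to-noise ratio (SNR) $\rho$, for a fixed constellation of size $L$ and fixed dimensions with more receive than transmit antennas. First, we show that separability fails with a probability that is polynomial in $\rho$ rather than exponential. Apart from an explicit tie case, we find its exact order. Second, we give a detector that knows $\rho$ but neither the constellation nor $L$, and whose cost is nearly linear in the dataset size $N$. Let $\delta$ be the least number of nonzero principal angles between two codewords. For equiprobable codewords, its probability of incorrect clustering is within a factor $1+o(1)$ of the best achievable with a known constellation, provided that $\lim N/\log\rho$ exceeds $\lfloor\delta^2/2\rfloor/\log\frac{L}{L-2}$. Third, for $L\ge3$, no blind detector achieves this for all constellations below the threshold, and our detector has the optimal worst-case diversity order there. If the codewords intersect trivially, two occurrences of each transmitted codeword already suffice to match maximum-likelihood detection with a known constellation.
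\end{abstract}

\section{Introduction}
Non-coherent \emph{multiple-input-multiple-output} (MIMO) transmission carries information in a subspace, which the receiver can identify without estimating the channel. If the constellation of subspaces is also unknown, the receiver must learn it from the symbols that it is trying to detect. This paper determines how much reliability that learning costs at high SNR, and how much data removes the cost.

\subsection{Related Work and Motivation}
\subsubsection{Grassmann Modulation and Its Recognition}
For a known constellation, the \emph{maximum-likelihood} (ML) detector and its diversity order are classical \cite{HM,BV}. Parallel results hold for subspace classification \cite{NRC,HQC}. Du, Zhu, Zhang and Huang \cite{Du} proposed to recognize an unknown constellation by projecting each received symbol onto the Grassmannian and running K-means or \emph{depth-first search} (DFS). Their Theorem~1 bounds the probability that the projections lie in the correct Voronoi cells by
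\begin{equation}\label{eq:du}
\psep\ge\left[\frac{1}{\Gamma(D/2)}\gamma\left(\frac D2,\frac{\rho T\bar\lambda^2d_{\min}^2}{8N_t}\right)\right]^N,\qquad D=2N_t(T-N_t).
\end{equation}
Here $T$ is the symbol length, $N_t$ the number of transmit antennas, $d_{\min}$ the minimum codeword distance and $\gamma$ the lower incomplete Gamma function.

The bound leaves three questions open. It replaces every channel singular value by a mean $\bar\lambda$, and so omits deep fades. It concerns cells centered at the true codewords, and so does not bound the error of an algorithm that must find them. Finally, it has no converse.

\subsubsection{Performance of Data Clustering}
Optimal misclustering exponents are known for Gaussian and sub-exponential mixtures with large clusters \cite{LZ,CZ,DGGT}. Closest in aim is the recent work of Xie and Huo \cite{XH}. For structured Gaussian location mixtures, they determine the optimal probability of exact recovery up to an additive $o(1)$, and show that it matches the oracle in low dimension. In our problem all components have mean zero, and a diversity analysis needs the error probability to relative accuracy.

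Closest in model is subspace clustering \cite{SEC}. Wang \emph{et al.} \cite{WLSB} prove exact recovery by K-subspaces for noiseless data. Liu, Wang and Balzano \cite{LWB} bound the fraction of noisy points misclustered by its global minimizer. Both results assume a known number of clusters and a subspace dimension of order at least $\log N$. They do not give the probability of incorrect clustering for a fixed antenna array.

\subsection{Contributions}
Throughout, the constellation and the dimensions are fixed, the number $N_r$ of receive antennas exceeds $N_t$, and $\rho\to\infty$.

The first contribution is to sharpen and correct \eqref{eq:du}. In the averaged model of \cite{Du} we find the exact exponent, which is more than twice that of \eqref{eq:du} (Proposition~\ref{prop:avg}). In Rayleigh fading the decay is only polynomial. Except in a tie case, its order is given by an explicit rule on the principal angles, and it is below the ML diversity $\delta N_r$ when $N_t\ge2$ (Theorem~\ref{thm:sep}).

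The second and main contribution is to replace separability by a guarantee for a complete detector, with a matching converse. The detector needs the SNR, but no initialization and no knowledge of $L$. For $L\ge3$ equiprobable codewords and $N/\log\rho\to\alpha<\infty$, the best diversity order that a blind detector can guarantee over all constellations with given $L$ and $\delta$ is
\begin{equation}\label{eq:tradeoff}
\min\left\{\delta N_r,\ \ \delta N_r-\left\lfloor\frac{\delta^2}{2}\right\rfloor+\alpha\log\frac{L}{L-2}\right\},
\end{equation}
and our detector attains it. Beyond the corner of this curve, including all faster growth of $N$, it also attains the optimal leading constant (Theorem~\ref{thm:main}). For trivially intersecting codewords, it matches ML detection on every transmitted sequence in which no codeword occurs exactly once (Theorem~\ref{thm:fixed}).

We borrow several standard ideas. These are the leader algorithm \cite{Har}, the K-subspaces update \cite{BM}, refinement of a coarse clustering with leave-one-out analysis (see, e.g., \cite{LZ,XH}), the description of fading by nearly rank-deficient matrices \cite{ZT}, and Le Cam's method of two mixtures \cite{Tsy}.

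\section{Mathematical Preliminaries}
We abbreviate $m=N_t$ and $n=N_r$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $s_j(\cdot)$ is the $j$th largest singular value. The \emph{dominant subspace} of a matrix is the span of its first $m$ left singular vectors. Logarithms are natural. Positive constants $c,C$ may change from line to line. They may depend on the dimensions and the constellation, but not on $\rho$, $N$ or the transmitted sequence.

\subsection{Principal Angles}
We identify an $m$-dimensional subspace of $\mathbb C^T$ with an orthonormal basis $\mu$, and write $P_\mu=\mu\mu^H$ and $P_\mu^\perp=I-P_\mu$. Two subspaces $\mu,\nu$ have principal angles $\theta_1\ge\dots\ge\theta_m$, of which $r(\mu,\nu)=m-\dim(\mu\cap\nu)$ are nonzero. Their Procrustes distance is given by $d_p^2(\mu,\nu)=\sum_j\sin^2\theta_j$.

The following facts are standard \cite{SS}. The singular values of $P_\nu^\perp\mu$ are the $\sin\theta_j$. The $m$ largest eigenvalues of $P_\mu+P_\nu$ are the $1+\cos\theta_j$. The nonzero eigenvalues of $P_\mu-P_\nu$ are $\pm\sin\theta_j$ for $j\le r(\mu,\nu)$. Their eigenvectors lie in the mutually orthogonal planes spanned by the pairs of principal vectors.

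\subsection{Gaussian Matrices}
A \emph{standard Gaussian} matrix has independent $\mathcal{CN}(0,1)$ entries. If $G$ is $m\times p$ standard Gaussian with $p\ge m$, then $S=GG^H$ has density proportional to
\begin{equation}\label{eq:wishart}
(\det S)^{p-m}e^{-\tr S},\qquad S\succ0 .
\end{equation}
For $a\le b$, Lebesgue measure on $\mathbb C^{a\times b}$ induces on the squared singular values $\xi_1\ge\dots\ge\xi_a$ a density proportional to
\begin{equation}\label{eq:jac}
\prod_j\xi_j^{b-a}\prod_{i<j}(\xi_i-\xi_j)^2\ \le\ \prod_j\xi_j^{a+b-2j}.
\end{equation}
Both densities can be found in \cite{James}.

\section{System Model}
We use the model of \cite{Du}, with $n>m$ and $T>m$. The constellation $\cF=\{\mu_1,\dots,\mu_L\}$ consists of $L\ge2$ distinct subspaces. Given labels $z=(z_1,\dots,z_N)$, the receiver observes
\begin{equation}\label{eq:model}
Y_i=\mu_{z_i}H_i+\sigma W_i,\qquad \sigma^2=\frac{m}{\rho T},\qquad i=1,\dots,N .
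\end{equation}
The matrices $H_i\in\mathbb C^{m\times n}$ and $W_i\in\mathbb C^{T\times n}$ are independent and standard Gaussian. The codewords are \emph{equiprobable} if the labels are independent and uniform. The nonempty sets $\cC_\ell=\{i:z_i=\ell\}$ are the \emph{clusters}. Define
\[
\delta=\min_{k\ne\ell}r(\mu_k,\mu_\ell),\qquad d_\star=\delta n-\lfloor\delta^2/2\rfloor .
\]
The codewords intersect trivially exactly when $\delta=m$. This is the generic case if $T\ge2m$.

\begin{assumption}[Receiver Knowledge]
A blind receiver knows $m$, $n$, $T$, the symbol boundaries and $\rho$, but not $\cF$. Our detector does not use $L$ or $\delta$. Our converse allows both to be known.
\end{assumption}

\section{Problem Formulation}
\subsection{Maximum-Likelihood Symbol Detection}
Let $D_\mu(Y)=\|P_\mu^\perp Y\|$. When $\cF$ is known, the ML detector minimizes $D_\mu(Y_i)$ over $\mu\in\cF$ \cite{HM}. We need the following estimates, of which (b) is classical \cite{HM,BV}.

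\begin{lemma}\label{lem:ml}
Let $Y=\mu H+\sigma W$ and $r=r(\mu,\nu)\ge1$. For large $\rho$, all $t>0$ and all $0<\epsilon\le1$:
\begin{enumerate}
\item[(a)] $\Pr(D_\nu(Y)\le t)\le Ct^{2rn}$ and $\Pr(s_m(Y)\le t)\le Ct^2$;
\item[(b)] $c\sigma^{2rn}\le\Pr(D_\nu(Y)\le D_\mu(Y))\le C\sigma^{2rn}$;
\item[(c)] $\Pr\big(0\le D_\nu(Y)-D_\mu(Y)\le\epsilon\sigma(1+\|Y\|)\big)\le C\epsilon\sigma^{2rn}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:ml}. Let $\pml(z)$ be the probability, given $z$, that ML detection makes at least one error. For equiprobable codewords its average is
\[
\pml=1-(1-P_e)^N ,
\]
where the symbol error probability satisfies $c\rho^{-\delta n}\le P_e\le C\rho^{-\delta n}$.

\subsection{Blind Constellation Detection}
A blind detector outputs a partition of $\{1,\dots,N\}$. It succeeds if this is the partition into clusters, which is the criterion used in the simulations of \cite{Du}. We write $\perr(z)$ for its failure probability given $z$, and $\perr$ for the average over equiprobable codewords. The problem is to make $\perr$ as small as possible.

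\section{Separability on the Grassmannian}
Let the codewords be equiprobable, and let $\Upsilon_i$ be the dominant subspace of $Y_i$. The \emph{separability probability} $\psep$ is the probability that every $\Upsilon_i$ is strictly closer in $d_p$ to $\mu_{z_i}$ than to any other codeword. This is the joint event that the proof of \eqref{eq:du} controls. Taking $N=1$ gives the per-symbol version.

\subsection{The Averaged Channel}
The approximation in \cite{Du} replaces $\Upsilon_i$ by $\spn(\mu_{z_i}+\sigma\bar\lambda^{-1}W)$, with an independent $T\times m$ standard Gaussian $W$ for each symbol. Let $\tilde p_{\sf sep}$ be the resulting separability probability. Let $\psi$ be the minimum of $\sum_j\sin^2(\theta_j/2)$ over pairs of codewords.

\begin{proposition}\label{prop:avg}
For every $\rho$, we have $\tilde p_{\sf sep}\ge[\gamma(Tm,\bar\lambda^2\psi/\sigma^2)/\Gamma(Tm)]^N$. For fixed $N$, the exponent is exact: $-\log(1-\tilde p_{\sf sep})\sim\bar\lambda^2\psi/\sigma^2$ as $\rho\to\infty$.
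\end{proposition}
\begin{proof}
Every subspace $\Upsilon$ satisfies
\[
d_p^2(\Upsilon,\mu)+d_p^2(\Upsilon,\nu)=2m-\tr P_\Upsilon(P_\mu+P_\nu)\ge\textstyle\sum_j(1-\cos\theta_j).
\]
Leaving the cell of $\mu$ therefore requires $d_p^2(\Upsilon,\mu)\ge\psi$. In the averaged model, $d_p(\Upsilon,\mu)=\|P_\Upsilon^\perp\mu\|\le\sigma\|W\|/\bar\lambda$. Since $\|W\|^2$ is Gamma distributed with shape $Tm$, the bound follows.

Conversely, take a minimizing pair and rotate the $j$th principal vector of $\mu$ towards $\nu$ by $(\frac12+\epsilon)\theta_j$. The resulting $\Upsilon$ is strictly closer to $\nu$. It is spanned by $P_\Upsilon\mu$, which lies at distance $d_p(\Upsilon,\mu)$ from $\mu$. A fixed neighborhood of this matrix causes failure. Integrate the Gaussian density over it and then let $\epsilon\to0$.
\end{proof}
Since $\psi>d_{\min}^2/4$, this exponent is more than twice the exponent $\bar\lambda^2d_{\min}^2/(8\sigma^2)$ in \eqref{eq:du}. The factor of two comes from the normalization of complex noise, and the remainder from the geometry.

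\subsection{The Rayleigh Channel}
When $k$ channel singular values fall to the noise level, $k$ directions of $\Upsilon_i$ become unreliable. Whether this can cause an error depends on the sign of
\[
g_k(\mu,\nu)=\sum_{j>k}\sin^2\theta_j-\sum_{j\le k}\sin\theta_j .
\]
Let $\kappa$ be the least $k$ such that $g_k\le0$ for some pair of distinct codewords. Then $1\le\kappa\le\lceil\delta/2\rceil$.

\begin{theorem}[Separability Probability]\label{thm:sep}
Let $\dsep=\kappa(n-m+\kappa)$. There is a finite $c_0\ge0$ such that
\[
\psep=\left[1-(c_0+o(1))\rho^{-\dsep}\right]^N,\qquad\rho\to\infty,
\]
where the $o(1)$ does not depend on $N$. Moreover, $c_0>0$ if and only if $g_\kappa<0$ for some pair of codewords.
\end{theorem}
The proof is in Appendix~\ref{app:sep}. In the tie case $c_0=0$ we do not determine the exact order. However, $1-\psep^{1/N}\ge P_e$ by the optimality of ML detection. Hence the exponential law \eqref{eq:du} fails in model \eqref{eq:model} for every constellation.

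For $m\ge2$ we have $\kappa<m$, so $\dsep<\delta n$. Outside the tie case, assignment by Procrustes distance therefore loses diversity even when it is given the true codewords.

\section{Constellation Detection by Rank Tests}
The loss arises because the projection discards the singular values, which show which directions are reliable. Our detector keeps them. Set
\[
\Lambda=\log\rho,\qquad\tau=\sigma\Lambda^2,\qquad\eta=e^{-\sqrt\Lambda},\qquad h_i=s_m(Y_i).
\]
Note that $\eta=\rho^{-o(1)}$, while $\eta\Lambda^C\to0$ for every $C$. Symbol $i$ is \emph{usable} if $h_i\ge\eta$ and \emph{strong} if $h_i\ge1/\Lambda$.

For an index set $J$, let $Y_J$ be the horizontal concatenation of its symbols. Call $J$ \emph{compatible} if $s_{m+1}(Y_J)\le\tau$. Subsets of a compatible set are compatible. The \emph{volume} of $J$ is $v(J)=\prod_{k\le m}(s_k^2(Y_J)+\tau^2)$.

On a set $\cR$ of symbols, form the graph whose edges are the compatible pairs. A partition of $\cR$ is \emph{admissible} if its parts are compatible and it can be obtained as follows: delete at most two symbols, take the connected components, and return the deleted symbols to existing or new parts. An admissible partition is \emph{optimal} if it has the fewest parts and, subject to this, the fewest singletons.

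\begin{algorithm}[ht]
\caption{Blind Detection with an Unknown Constellation Size}\label{alg}
\textbf{Input}: The symbols $Y_1,\dots,Y_N$ and the SNR $\rho$.\\
\textbf{Output}: A partition of the symbols. Failure is declared if an instruction is undefined.
\begin{itemize}
\item \textbf{Step 1 (Leaders)}: While an unmarked usable symbol exists, take the one with the largest $h_j$ as a leader. Its group consists of $j$ and all unmarked $i$ with $\{i,j\}$ compatible. Mark the group.
\item \textbf{Step 2 (Refinement)}: If all symbols are marked, compute for each group the dominant subspace $\hat\mu$ of its concatenated usable members. Assign every $Y_i$ to the $\hat\mu$ minimizing $D_{\hat\mu}(Y_i)$, and stop.
\item \textbf{Step 3 (Faded Clusters)}: Otherwise, output the groups with strong leaders, and let $\cR$ contain all other symbols. Declare failure if $|\cR|>\Lambda$. If $\cR$ has a unique optimal partition, output it. If it has several, find a symbol $i$ whose deletion makes them all equal. Output the one maximizing $v(J)$, where $J$ consists of the two lowest indices other than $i$ in the part containing $i$.
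\end{itemize}
\end{algorithm}

With $\hat L$ leaders, Steps 1 and 2 take one sort and $O(N\hat L)$ operations on matrices of fixed size. The analysis shows that $\hat L\le L$ except with probability $N\rho^{-\omega(1)}$. Step 3 examines $O(\Lambda^4)$ partitions of at most $\Lambda$ symbols, using DFS to find the components.

\section{Performance of Blind Constellation Detection}
\subsection{False Compatibility}
Two symbols from different codewords can fit into one subspace if each fades in some directions. The next lemma bounds this probability, allowing the codewords to intersect.

\begin{lemma}\label{lem:rank}
Let $r=r(\mu,\nu)\ge1$. Let $G\in\mathbb C^{m\times p}$ and $H\in\mathbb C^{m\times n}$ be independent and standard Gaussian. For $0<t<1/3$, let $E$ be the event $s_{m+1}([\nu G,\mu H])\le t$.
\begin{enumerate}
\item[(a)] If $p=n$, then $\Pr(E)\le Ct^{2(rn-\lfloor r^2/2\rfloor)}\log^C(1/t)$.
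\item[(b)] If $p=3n$, then $\Pr(E)\le Ct^{2rn}\log^C(1/t)$.
\item[(c)] If $p=3n$ and $r=m$, then $\Pr(E,\ \|H\|>Ct)\le Ct^{2mn+2}\log^C(1/t)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:rank}. The quantity $rn-\lfloor r^2/2\rfloor$ is nondecreasing in $r\le m$, so it is at least $d_\star$ for every pair of codewords.

\subsection{Detection of a Given Symbol Sequence}
Call a cluster \emph{small} if it has at most $K=\Lambda/\sqrt{\log\Lambda}$ symbols.

\begin{theorem}[Error Probability for a Given Sequence]\label{thm:fixed}
Algorithm~\ref{alg} satisfies the following as $\rho\to\infty$, uniformly in $N$ and $z$.
\begin{enumerate}
\item[(a)] We have $\perr(z)\le N\rho^{-\delta n+o(1)}+\rho^{-d_\star+o(1)}$. The second term can be omitted if no cluster is a singleton, or if at most one cluster is small.
\item[(b)] We have $\perr(z)\le\pml(z)+o(N\rho^{-\delta n})$ under either of these conditions:
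\begin{enumerate}
\item[(i)] $\delta=m$ and no cluster is a singleton;
\item[(ii)] every cluster has at least $c_1\log\rho$ symbols, for a fixed $c_1>0$.
\end{enumerate}
Under (i), moreover, $\perr(z)\le(1+o(1))\pml(z)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:fixed}. Its key step concerns the volume comparison in Step 3. That comparison makes a test against two symbols as reliable as a test against three, so that Lemma~\ref{lem:rank} applies with $p=3n$.

\subsection{Detection with Equiprobable Codewords}
For $L\ge3$ put $\beta=\log\frac L{L-2}$ and $\alpha_\star=\lfloor\delta^2/2\rfloor/\beta$. For $L=2$ put $\alpha_\star=0$.

\begin{theorem}[Optimal Dataset--SNR Tradeoff]\label{thm:main}
Let the codewords be equiprobable. Let $N=N(\rho)\ge2$ satisfy $N/\log\rho\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_\star$, then Algorithm~\ref{alg} has
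\[
\perr=(1+o(1))\left[1-(1-P_e)^N\right].
\]
Every detector, even one that knows $\cF$, has $\perr\ge(1-o(1))[1-(1-P_e)^N]$.
\item[(b)] If $L\ge3$ and $\alpha\le\alpha_\star$, then Algorithm~\ref{alg} has $\perr\le\rho^{-d_\star-\alpha\beta+o(1)}$.
\item[(c)] Let $L\ge3$. For every blind detector there is a constellation with the same $L$ and $\delta$ as $\cF$, not depending on $\rho$, for which
\[
\limsup_{\rho\to\infty}\frac{\perr}{(1-2/L)^N\rho^{-d_\star}}>0 .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. With the diversity order defined as $\liminf(-\log\perr/\log\rho)$, the three parts give \eqref{eq:tradeoff}.

\subsection{Effects of Parameters on Detection Performance}
\begin{itemize}
\item \textbf{Effect of SNR}: Take the dimensions simulated in \cite{Du}, namely $m=2$, $n=T=4$ and $L=8$, with $\delta=2$. The codewords cannot all be mutually orthogonal, so $\kappa=1$ and $c_0>0$. Assignment by Procrustes distance has diversity order $3$ even with known codewords. Algorithm~\ref{alg} has order at least $6$ for fixed $N$, and order $8$ for $N=\lceil7\log\rho\rceil$.
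\item \textbf{Effect of Dataset Size}: For a fixed target error probability and large $N$, the SNR must grow as $N^{1/(\delta n)}$, and this suffices. Separability requires $N^{1/\dsep}$ when $c_0>0$. The growth $\log N$ suggested by \eqref{eq:du} is not enough.
\item \textbf{Effect of Constellation Size}: The threshold $\alpha_\star$ is approximately $\frac L2\lfloor\delta^2/2\rfloor$ for large $L$. Below it, the obstacle is to distinguish two codewords sent once each from one codeword sent twice. Knowing $L$ does not remove this obstacle.
\end{itemize}

\section{Concluding Remarks}
For a fixed Grassmann constellation in Rayleigh fading with known SNR, a dataset of logarithmic size makes blind recognition asymptotically as reliable as detection with a known constellation. For $L\ge3$, \eqref{eq:tradeoff} gives the worst-case cost of a smaller dataset. The thresholds in Algorithm~\ref{alg} were chosen for the asymptotic analysis and would need tuning at moderate SNR. We have not treated an unknown SNR or constellations that grow with it.

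\appendix
\subsection{Proof of Lemma~\ref{lem:ml}}\label{app:ml}
Choose the basis $\mu=[\iota,\mu']$, where $\iota$ spans $\mu\cap\nu$. Write $Y=\iota Y_0+\sigma\mu'Z+\sigma W_\perp$ with $W_\perp=P_\mu^\perp W$. The three terms are independent. The density of $Z\in\mathbb C^{r\times n}$ is at most $C\sigma^{2rn}$, and it is at least $c\sigma^{2rn}$ on any fixed bounded set. With the injective matrix $B=P_\nu^\perp\mu'$,
\[
D_\mu(Y)=\sigma\|W_\perp\|,\qquad D_\nu(Y)=\sigma\|BZ+P_\nu^\perp W_\perp\|.
\]
Given $W_\perp$, the set $\{Z:D_\nu(Y)\le\sigma a\}$ is an ellipsoid of volume $C(a^2-a_0^2)_+^{rn}$. Here $a_0=\|P_{\mu+\nu}^\perp W\|$, which is less than $\|W_\perp\|$ almost surely. This proves (b) and the first bound in (a).

If $s_m(Y)\le t$, some row of $\mu^HY$ lies within $\sqrt m\,t$ of the span of its other rows. This has probability at most $Ct^2$, which completes (a).

On the event in (c), we have $\|BZ\|\le2\|W_\perp\|+1+\|Y\|$. Also $\|Y\|\le\|Y_0\|+\sigma\|Z\|+\sigma\|W_\perp\|$. For small $\sigma$ these give $1+\|Y\|\le Cu$, where $u=1+\|Y_0\|+\|W_\perp\|$. Hence $Z$ lies between the ellipsoids with $a=\|W_\perp\|$ and $a=\|W_\perp\|+C\epsilon u$. This shell has volume at most $C\epsilon u^{2rn}$. Taking expectations proves (c).\hfill$\square$

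\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
By independence it suffices to treat one symbol, with codeword $\mu$. Put
\[
f_\nu(\Upsilon)=d_p^2(\Upsilon,\nu)-d_p^2(\Upsilon,\mu)=\tr P_\Upsilon(P_\mu-P_\nu).
\]
An error means that $f_\nu(\Upsilon)\le0$ for some other codeword $\nu$.

\emph{Geometry.} Let $k\le\delta$. Suppose that $\Upsilon$ is an orthogonal sum $\mathcal S_1\oplus\mathcal S_2$, where $\mathcal S_1\subset\mu$ has dimension $m-k$. By the extremal property of eigenvalue sums, $\mathcal S_1$ contributes at least $\sum_{j>k}\sin^2\theta_j$ to $f_\nu$, and $\mathcal S_2$ at least $-\sum_{j\le k}\sin\theta_j$. Both bounds are attained together: take the principal vectors of $\mu$ with $j>k$, and the eigenvectors of $P_\mu-P_\nu$ for $-\sin\theta_j$ with $j\le k$. Thus
\begin{equation}\label{eq:gk}
\min\{f_\nu(\Upsilon):\dim(\Upsilon\cap\mu)\ge m-k\}=g_k(\mu,\nu).
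\end{equation}

\emph{Rescaling.} Up to a scalar, $Y$ is distributed as $\mu H+\epsilon\mu_\perp W$. Here $\epsilon^2=\sigma^2/(1+\sigma^2)$, the matrix $\mu_\perp$ is a basis of the orthogonal complement, and $H,W$ are independent and standard Gaussian. Let $\xi_j=s_j^2(H)$. Let $U$ be the left singular matrix of $H$, which we may take to be Haar distributed and independent of the $\xi_j$. Set $\zeta_j=\xi_{m-\kappa+j}/\epsilon^2$ for $j\le\kappa$.

Absorb the right singular matrix of $H$ into $W$, and split $W=[W',W'']$ after $m-\kappa$ columns. In the basis $[\mu U,\mu_\perp]$, the symbol becomes
\[
M_\epsilon=\begin{bmatrix}\Sigma&0\\\epsilon B&\epsilon F\end{bmatrix},\qquad
B=\begin{bmatrix}0\\W'\end{bmatrix},\qquad
F=\begin{bmatrix}[\diag(\sqrt{\zeta_j}),0]\\W''\end{bmatrix},
\]
where $\Sigma=\diag(\sqrt{\xi_j})_{j\le m-\kappa}$. By \eqref{eq:jac}, the density of $(\xi_1,\dots,\xi_{m-\kappa},\zeta)$ divided by $\epsilon^{2\dsep}$ is bounded by, and converges to,
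\begin{equation}\label{eq:limit}
C\prod_{j\le m-\kappa}\xi_j^{n-m+2\kappa}e^{-\xi_j}\prod_{i<j\le m-\kappa}(\xi_i-\xi_j)^2\ \prod_{j\le\kappa}\zeta_j^{n-m}\prod_{i<j\le\kappa}(\zeta_i-\zeta_j)^2 .
\end{equation}
Let $\mathcal M$ be the product of this infinite measure with the laws of $U$ and $W$.

\emph{Domination.} Each of the first $m-\kappa+1$ left singular vectors of $Y$ lies within $\|W\|/\sqrt{\zeta_1}$ of $\mu$. Since $g_{\kappa-1}>0$ for all pairs, \eqref{eq:gk} and compactness show that an error requires $\zeta_1\le C\|W\|^2$. This set has finite $\mathcal M$-measure.

\emph{Limit.} Block inversion gives
\[
(I+\epsilon^{-2}M_\epsilon M_\epsilon^H)^{-1}\longrightarrow\diag\big(0,(I+FF^H)^{-1}\big).
\]
Hence $\Upsilon\to\mathcal S_1\oplus\mathcal S_2$ whenever $s_\kappa(F)>s_{\kappa+1}(F)$. Here $\mathcal S_1$ is spanned by the first $m-\kappa$ columns of $\mu U$, and $\mathcal S_2$ by the first $\kappa$ left singular vectors of $F$.

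Under $\mathcal M$, the space $\mathcal S_1$ is uniform in $\mu$. The $\zeta$ factor of \eqref{eq:limit} is the Jacobian \eqref{eq:jac} for $\mathbb C^{\kappa\times(n-m+\kappa)}$. Therefore, in a fixed basis of $\mathcal S_1^\perp$ and after an independent Haar right rotation, $F$ has a positive density. It follows that the singular value gap holds almost everywhere, and that $(\mathcal S_1,\mathcal S_2)$ has the same null sets as the uniform measure on such pairs.

These pairs form a connected manifold. On it, $f_\nu$ is real analytic and is positive where $\mathcal S_1\oplus\mathcal S_2=\mu$. Its zero set is therefore null. Dominated convergence now gives
\[
\epsilon^{-2\dsep}\Pr(\text{error}\mid\mu)\longrightarrow\mathcal M\Big(\min_{\nu\ne\mu}f_\nu(\mathcal S_1\oplus\mathcal S_2)<0\Big)<\infty .
\]
By \eqref{eq:gk}, the limit is positive exactly when $g_\kappa(\mu,\nu)<0$ for some $\nu$. Average over $\mu$ and use $\epsilon^2\sim m/(\rho T)$.\hfill$\square$

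\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
In this proof, $\lesssim$ hides constants and powers of $\log(1/t)$. We may assume $\|[G,H]\|\le\log(1/t)$, since the complement has probability smaller than any power of $t$.

\emph{Selecting rows.} Choose bases $\nu=[\iota,\nu']$ and $\mu=[\iota,\mu']$, with $\iota$ spanning $\mu\cap\nu$. Then
\[
[\nu G,\mu H]=[\iota,\nu',\mu']M,\qquad M=\begin{bmatrix}G_0&H_0\\G_1&0\\0&H_1\end{bmatrix}.
\]
The block rows have heights $m-r$, $r$ and $r$. The left factor is injective. On $E$ there is therefore an $r\times(m+r)$ matrix $V$ with orthonormal rows and $\|VM\|\le Ct$.

By the Cauchy--Binet formula, some $r\times r$ submatrix of $V$ has determinant of modulus at least $\binom{m+r}{r}^{-1/2}$, and so has a bounded inverse. Thus $r$ \emph{dependent} rows of $M$ are, up to an error $Ct$, combinations with bounded coefficients of the other $m$ \emph{basic} rows. Fix one of the finitely many choices of rows. Let $w,x,y$ count the dependent rows in the three blocks, so that $w+x+y=r$.

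Each dependent row of the first block is Gaussian in $\mathbb C^{p+n}$ and must lie within $Ct$ of the span of the basic rows. Given all other rows, these $w$ conditions have probability at most $Ct^{2w(p+n-m)}$. These rows do not appear in the remaining conditions.

\emph{The remaining conditions.} Condition on the basic rows of $G_1$ and of $H_1$. Their null spaces have dimensions $n_1=p-r+x$ and $n_2=n-r+y$. Restrict the two column blocks of $M$ to these null spaces. Let $[A,B]$ denote the restriction of the $b=m-r-w$ basic rows of the first block. Let $G',H'$ denote the restrictions of the dependent rows of $G_1,H_1$. These four matrices are independent and standard Gaussian. For some bounded $\Phi_1\in\mathbb C^{x\times b}$ and $\Phi_2\in\mathbb C^{y\times b}$,
\begin{equation}\label{eq:four}
\|G'-\Phi_1A\|,\quad\|\Phi_1B\|,\quad\|H'-\Phi_2B\|,\quad\|\Phi_2A\|\ \le\ Ct .
\end{equation}
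With $t'=Ct\log(1/t)$ on the right, these inequalities persist on a ball of radius $t$ around $(\Phi_1,\Phi_2)$. That ball has volume $ct^{2b(x+y)}$.

For fixed $(\Phi_1,\Phi_2)$, the relaxed inequalities have probability at most
\[
C(t')^{2xn_1+2yn_2}\det\big(I+\Phi_1\Phi_1^H/t'^2\big)^{-n_2}\det\big(I+\Phi_2\Phi_2^H/t'^2\big)^{-n_1}.
\]
Here we used the bounded densities of $G'$ and $H'$, together with $\Pr(\|\Phi B\|\le t')\le e\,\mathbb E\exp(-\|\Phi B\|^2/t'^2)$.

Integrate this bound over the bounded range of $(\Phi_1,\Phi_2)$, divide by the volume of the ball, and substitute $\Phi_j=t'Z_j$. For $Z\in\mathbb C^{a\times b}$ and an integer $q \geq 1$, \eqref{eq:jac} gives
\[
\int_{\|Z\|\le C/t}\frac{dZ}{\det(I+ZZ^H)^{q}}\le C\prod_{j\le\min(a,b)}\int_0^{C/t^2}\frac{\xi^{a+b-2j}}{(1+\xi)^q}\,d\xi\ \lesssim\ t^{-2\phi(a+b-q)},
\]
where $\phi(u)=\sum_{j\ge1}(u+1-2j)_+=\lfloor u_+^2/4\rfloor$. Empty matrices contribute a factor of one. The chosen rows therefore contribute $\lesssim t^{2d}$, where
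\begin{align*}
d&=w(p+n-m)+xn_1+yn_2-\phi(u_1)-\phi(u_2)\\
&=rn+w(p-m-x-y)+x(p-n-2y)-\phi(u_1)-\phi(u_2),
\end{align*}
with $u_1=x-y-w-(n-m)$ and $u_2=y-x-w-(p-m)$.

\emph{The exponents.} If $p=n$, then $\phi(u_1)+\phi(u_2)\le(x-y)^2/4$. Hence
\[
rn-d\le w(x+y)+2xy+\tfrac14(x-y)^2\le w(x+y)+\tfrac12(x+y)^2\le\tfrac12r^2 .
\]
Since $d$ is an integer, (a) follows.

If $p=3n$, then $u_2<0$ and $p-m-x-y\ge1$. Also $x(2n-2y)-\phi(u_1)\ge2x^2-x^2/4\ge x$. Thus $d\ge rn+w+x$, which proves (b). If in addition $r=m$ and $w=x=0$, then $b=0$ and $H'=H$, so \eqref{eq:four} says $\|H\|\le Ct$. Every other choice has $d\ge mn+1$, which proves (c).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Take $\rho$ large. We work on the event that $\|H_i\|,\|W_i\|\le\Lambda$ for all $i$, and that every cluster which is not small contains a strong symbol. By Lemma~\ref{lem:ml}(a), its complement has probability at most
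\[
CNe^{-\Lambda^2/2}+L(C/\Lambda^2)^K=N\rho^{-\omega(1)} .
\]
We use this event only to derive inclusions between events, and all probabilities below are unconditional. On it, $\|Y_i\|\le2\Lambda$, and any set of at most $\Lambda^2$ symbols from one cluster is compatible.

\subsubsection{The Leaders}
Put $a_i=\min_{k\ne z_i}D_{\mu_k}(Y_i)$. The norm $\|P_\nu^\perp\mu H\|$ is at least $s_m(H)\sin\theta_1$ and at least $\|H\|\sin\theta_m$. Therefore
\begin{equation}\label{eq:margin}
h_i\le C(a_i+\sigma\Lambda),\qquad\text{and}\qquad\|Y_i\|\le C(a_i+\sigma\Lambda)\ \text{ if }\delta=m .
\end{equation}
Suppose that $j$ is usable, $z_i\ne z_j$ and $\{i,j\}$ is compatible. Let $U$ be the dominant subspace of $[Y_i,Y_j]$. Then $\|P_U^\perp\mu_{z_j}H_j\|_2\le2\tau$ and $s_m(H_j)\ge h_j/2$, so $\|P_U-P_{\mu_{z_j}}\|_2\le4\tau/h_j$. Since $\|P_U^\perp Y_i\|_2\le\tau$, we obtain
\begin{equation}\label{eq:steal}
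a_i\le C\tau\Lambda/h_j .
\end{equation}
Call $i$ \emph{ambiguous} if $a_i\le\sigma/\eta^2$. This has probability at most $\rho^{-\delta n+o(1)}$ by Lemma~\ref{lem:ml}(a). By \eqref{eq:steal}, a symbol marked by a leader from another cluster is ambiguous. By \eqref{eq:margin}, an ambiguous symbol is not usable.

A leader marks all unmarked symbols of its own cluster. Hence every cluster with a usable symbol has exactly one leader, namely its member with the largest $h_j$. The usable members of that leader's group are exactly the usable members of the cluster.

\subsubsection{Errors in Step 2}
Suppose that Step 2 produces the output. If some cluster has no usable symbol, all its members are ambiguous. This has probability at most $\rho^{-\delta n+o(1)}$. If there are no singletons, it has probability at most $\rho^{-2\delta n+o(1)}$.

Otherwise each cluster has an estimate $\hat\mu_\ell$. If $J$ is its set of usable symbols, then
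\[
s_m(Y_J)\ge s_m(\mu_\ell^HY_J)\ge\sqrt{|J|}\,\eta/2,\qquad\|P_{\mu_\ell}^\perp Y_J\|\le\sqrt{|J|}\,\sigma\Lambda .
\]
Hence $\Delta:=\max_\ell\|P_{\hat\mu_\ell}-P_{\mu_\ell}\|_2\le2\sigma\Lambda/\eta$. A symbol $i$ assigned to $k\ne z_i$ satisfies
\[
D_{\mu_k}(Y_i)\le D_{\mu_{z_i}}(Y_i)+2\Delta\|Y_i\|,
\]
and so it is ambiguous. Thus Step 2 contributes at most $N\rho^{-\delta n+o(1)}$, as required for (a).

For (b), fix $\epsilon\in(0,1]$. Suppose that a misassigned symbol satisfies
\begin{equation}\label{eq:robust}
2\Delta\|Y_i\|\le\epsilon\sigma(1+\|Y_i\|).
\end{equation}
Then either ML detection errs on it, or the event of Lemma~\ref{lem:ml}(c) occurs. These possibilities have total probability at most $\pml(z)+C\epsilon N\rho^{-\delta n}$.

Under (i), condition \eqref{eq:robust} always holds. Indeed, both $\Delta$ and $\|Y_i\|$ are at most $\sigma^{1-o(1)}$, the latter by \eqref{eq:margin}.

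Under (ii), a misassigned $i$ is not usable. Hence $\Delta$ equals the quantity $\Delta_i$ computed from the usable symbols of the true clusters with $i$ omitted. This quantity is independent of $Y_i$.

Consider a cluster with codeword $\mu$ and $M\ge c_1\Lambda-1$ members other than $i$. Write $Y_j=\mu A_j+\sigma\mu_\perp B_j$, and let $\chi_j$ indicate that $j$ is usable. The map $B_j\mapsto-B_j$ preserves $\chi_j$, so $\mathbb E\chi_jB_jA_j^H=0$. Also $\mathbb E\chi_jA_jA_j^H\to nI$. The entries of these matrices and of $\chi_jB_jB_j^H$ are sub-exponential, uniformly in $\rho$. By Bernstein's inequality \cite{Ver}, their averages deviate from their means by more than a fixed amount with probability exponentially small in $M$.

Thus, for fixed $\epsilon'>0$ and except with probability $C\rho^{-c(\epsilon')}$, the matrix $S=M^{-1}\sum_j\chi_jY_jY_j^H$ has blocks
\[
S_{11}\succeq I,\qquad\|S_{21}\|\le\epsilon'\sigma,\qquad\|S_{22}\|\le C\sigma^2
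\]
in the basis $[\mu,\mu_\perp]$. Each of its $m$ leading unit eigenvectors $(u_1,u_2)$ has an eigenvalue $\xi\ge1$, and so $\|u_2\|=\|(\xi I-S_{22})^{-1}S_{21}u_1\|\le2\epsilon'\sigma$. Taking $\epsilon'=\epsilon/(4\sqrt m)$ gives $2\Delta_i\le\epsilon\sigma$.

By independence, some misassigned symbol violates \eqref{eq:robust} with probability at most $N\rho^{-\delta n-c(\epsilon')+o(1)}$. Letting $\epsilon\to0$ gives the bound required for (b).

\subsubsection{Errors in Step 3}
Step 3 is reached only if some cluster has no usable symbol. Under (ii) no cluster is small, so this does not happen.

Let $E_1$ be the event that $a_i\le\sigma\Lambda^5$ for some $i$. Its probability is at most $N\Lambda^C\rho^{-\delta n}$. If there are no singletons, fix for each $i$ a member other than $i$ of every cluster. Reaching Step 3 forces one of these members to be unusable, an event independent of $Y_i$. In that case
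\[
\Pr(E_1,\ \text{Step 3 is reached})\le N\Lambda^C\rho^{-\delta n}\eta^2=o(N\rho^{-\delta n}).
\]
Now exclude $E_1$. Groups with strong leaders are formed first, and by \eqref{eq:steal} they contain no symbols from other clusters. They are therefore exactly the clusters with a strong symbol. So $\cR$ is a union of small clusters. The small clusters are determined by $z$ and contain at most $LK\le\Lambda$ symbols in total.

Call a compatible pair from two different small clusters a \emph{false edge}. Without false edges, the true partition of $\cR$ is the unique optimal one. This is always the case if at most one cluster is small. A compatible pair or triple has $s_{m+1}\le2\tau$ after the noise is removed. By Lemma~\ref{lem:rank}(a), a false edge therefore exists with probability at most $\Lambda^C\rho^{-d_\star}$. It remains to prove the claims for sequences without singletons.

\emph{Reduction to one symbol.} Two disjoint false edges occur with probability at most $\Lambda^C\rho^{-2d_\star}$. This is $o(\rho^{-\delta n})$, because $2d_\star\ge\delta(2n-\delta)>\delta n$. Exclude this event. Deleting the ends of any false edge then removes all false edges, so the true partition is admissible. Let it have $L'$ parts.

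Consider a different admissible partition with at most $L'$ parts. At least one of its parts meets two clusters. Only one can, since each such part contains a false edge. The other parts each lie within a cluster and number at most $L'-1$. So some cluster $\cC_k$ lies entirely in the mixed part.

Since $|\cC_k|\ge2$ and there are no disjoint false edges, the mixed part is $\cC_k\cup\{i\}$ for a single symbol $i$. The other $L'-1$ clusters remain nonempty after $i$ is removed, so each forms one part. The partition is thus the true one with $i$ moved.

Every false edge must meet both $\{i,k_1\}$ and $\{i,k_2\}$, for distinct $k_1,k_2\in\cC_k$, and hence contains $i$. So $i$ is the same for all such partitions. It follows that the true partition is optimal. A competitor is optimal only if it has no singleton, that is, only if $|\cC_{z_i}|\ge3$. In that case $i$ is the only symbol whose deletion makes the optimal partitions equal, because it has at least two companions in each.

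An error therefore requires distinct symbols $i,j_1,j_2$ in one small cluster and $k_1,k_2$ in another, such that
\begin{equation}\label{eq:five}
\{i,k_1,k_2\}\text{ is compatible},\qquad v(\{k_1,k_2\})\ge v(\{j_1,j_2\}).
\end{equation}
There are at most $\Lambda^5$ choices. Fix one, and let $\mu,\nu$ be the codewords of $i,k_1$.

\emph{The volume comparison.} Put $G=[H_{k_1},H_{k_2}]$, $G'=[H_{j_1},H_{j_2}]$ and $S=GG^H$. Noise changes each singular value by at most $\tau$, and hence each factor of a volume by a factor of at most $3$. So \eqref{eq:five} implies
\[
s_{m+1}([\nu G,\mu H_i])\le2\tau,\qquad\det(G'G'^H)\le9^m\det(S+\tau^2I).
\]
By \eqref{eq:wishart}, $\mathbb E\det(G'G'^H)^{-n}<\infty$. Given $G$ and $H_i$, Markov's inequality bounds the probability of the second condition by $C\det(S+\tau^2I)^n$. With $S'=S+\tau^2I$, we have
\[
(\det S)^{2n-m}e^{-\tr S}\det(S+\tau^2I)^n\le C(\det S')^{3n-m}e^{-\tr S'}.
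\]
The right side is a constant multiple of the density \eqref{eq:wishart} with $p=3n$.

The first condition says that the $(m+1)$th largest eigenvalue of $\nu S\nu^H+\mu H_iH_i^H\mu^H$ is at most $4\tau^2$. With $S'$ in place of $S$, that eigenvalue is at most $5\tau^2$. Changing variables from $S$ to $S'$ bounds the probability of the two conditions by
\[
C\Pr\big(s_{m+1}([\nu G'',\mu H_i])\le3\tau\big),
\]
where $G''$ is an independent $m\times3n$ standard Gaussian matrix. Any restriction on $H_i$ carries over to this bound.

Lemma~\ref{lem:rank}(b) now gives a total of $\Lambda^C\rho^{-\delta n}$, which completes (a). Outside $E_1$ we have $\|H_i\|\ge\sigma\Lambda^5/2>C\tau$. If $\delta=m$, Lemma~\ref{lem:rank}(c) therefore improves the total to $\Lambda^C\rho^{-mn-1}$. This completes the first claim of (b).

\subsubsection{Relative Error}
Put $X=N\rho^{-\delta n}$. Under (i), Lemma~\ref{lem:ml}(b) gives $\pml(z)\ge1-e^{-cX}$. Fix a large $M$. If $X\le M$, then $o(X)=o(\pml(z))$. If $X>M$, then $\perr(z)\le1\le\pml(z)/(1-e^{-cM})$. Letting $M\to\infty$ proves the last claim.\hfill$\square$

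\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsubsection{Upper Bounds}
The number of symbols that use two given codewords is binomial with parameters $N$ and $2/L$. For fixed $\epsilon\in(0,1)$, Markov's inequality gives
\[
\Pr(\text{two clusters are small})\le L^2\epsilon^{-2K}(1-2/L+\epsilon)^N=\rho^{o(1)}(1-2/L+\epsilon)^N .
\]
Together with Theorem~\ref{thm:fixed}(a), and letting $\epsilon\to0$, this proves (b).

If $\alpha>\alpha_\star$, the same estimate shows that the second term of Theorem~\ref{thm:fixed}(a) contributes $o(\rho^{-\delta n})$ on average. Every codeword occurs at least $N/(2L)$ times, except with probability $Le^{-N/(8L)}\le\rho^{-c}$. Apply Theorem~\ref{thm:fixed}(b)(ii) to these sequences and Theorem~\ref{thm:fixed}(a) to the rest. This gives $\perr\le\pml+o(N\rho^{-\delta n})$. Since $P_e\ge c\rho^{-\delta n}$, the last step of Appendix~\ref{app:fixed} yields $\perr\le(1+o(1))\pml$.

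\subsubsection{Lower Bound for a Known Constellation}
In (a) we have $N\to\infty$. Reveal $\cF$ and the first $M=\lceil\sqrt N\rceil$ labels. With probability $1-o(1)$ these include every codeword. A correct partition then determines the other $N-M$ labels, and no rule finds them all with probability above $(1-P_e)^{N-M}$. By concavity,
\[
\perr\ge(1-o(1))\left[1-(1-P_e)^{N-M}\right]\ge(1-o(1))(1-M/N)\,\pml .
\]
This completes (a).

\subsubsection{Lower Bound for Blind Detectors}
Note that $T\ge m+\delta$. Let $Q=[Q_0,Q_1,Q_2]$ be standard Gaussian with $T$ rows and block widths $m-\delta$, $\delta$, $\delta$. Define
\[
\cF_Q=\{\spn[Q_0,Q_1],\ \spn[Q_0,Q_2],\ \mu_3,\dots,\mu_L\}.
\]
Almost surely, the first two codewords have $r=\delta$, and each has $r=\min(m,T-m)\ge\delta$ with every remaining codeword. So $\cF_Q$ has the required $L$ and $\delta$. Suppose, for a contradiction, that a detector has $\perr=o((1-2/L)^N\rho^{-d_\star})$ for every such $Q$.

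For $j=1,2$, let hypothesis $j$ be the event that $z_1=1$, $z_2=j$ and $z_i\ge3$ for all $i\ge3$. It has probability $L^{-2}(1-2/L)^{N-2}$. Under it, the law of $Y_3,\dots,Y_N$ depends on neither $Q$ nor $j$. Whether the detector places symbols $1$ and $2$ together is thus a randomized test of $j$ based on $(Y_1,Y_2)$. For almost every $Q$, both of its error probabilities are $o(\sigma^{2d_\star})$.

\emph{Faded symbols.} Put $x=\lfloor\delta/2\rfloor$ and $y=\delta-x$, so that $d_\star=y(n-x)+x(n-y)$. Define
\[
\tilde Y_1=Q_0A_1+Q_1R_1B_1+\sigma W_1,\qquad\tilde Y_2=Q_0A_2+Q_jR_2B_2+\sigma W_2,
\]
where
\[
R_1=\begin{bmatrix}I_x\\\Phi_1\end{bmatrix}\in\mathbb C^{\delta\times x},\qquad R_2=\begin{bmatrix}\Phi_2\\I_y\end{bmatrix}\in\mathbb C^{\delta\times y}.
\]
All the $A_k,B_k,\Phi_k,W_k$ are independent and standard Gaussian, of conforming sizes.

Fix $Q$, and compare $\tilde Y_1$ with $Y_1$. Their components orthogonal to the first codeword have the same law, and are independent of the components inside it. In the basis $[Q_0,Q_1]$, the inside component of $\tilde Y_1$ is the vertical stack $[A_1;B_1;\Phi_1B_1]+\sigma W'$, where $W'$ has a fixed bounded density.

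Restrict to the event that $A_1,B_1,\Phi_1,W'$ have norms at most $M$ and, if $x\ge1$, that $s_x(B_1)\ge1/M$. For the noiseless stack to lie within $M\sigma$ of a given point, $A_1$ and $B_1$ must lie in balls of radius $M\sigma$. Given $B_1$, the matrix $\Phi_1$ must lie in a ball of radius $2M^2\sigma$. The restricted density is therefore at most
\[
C_M\,\sigma^{-2mn}\,\sigma^{2(m-\delta)n+2xn+2xy}=C_M\,\sigma^{-2y(n-x)},
\]
where $C_M$ may depend on $Q$. It is supported on a bounded set, on which the corresponding density of $Y_1$ is bounded below uniformly in $\sigma\le1$.

The same argument applies to $\tilde Y_2$, with $x$ and $y$ exchanged. Under either hypothesis, the test applied to $(\tilde Y_1,\tilde Y_2)$ thus errs with probability at most
\[
C_M\sigma^{-2d_\star}\cdot o(\sigma^{2d_\star})+\epsilon_M ,
\]
where $\epsilon_M\to0$ as $M\to\infty$, independently of $\sigma$. Both errors therefore tend to zero for almost every $Q$. By dominated convergence, so do their averages over $Q$.

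After this averaging, $(\tilde Y_1,\tilde Y_2)$ depends on $j$ only through the $T\times\delta$ matrix $[Q_1R_1,Q_jR_2]$. Given $\Phi_1$ and $\Phi_2$, this matrix is a nondegenerate Gaussian for both values of $j$, because $[R_1,R_2]$ is invertible almost surely. Its two laws have positive densities that do not depend on $\sigma$. Their total variation distance is thus a constant less than one. The two averaged errors of any test therefore sum to at least a positive constant. This contradiction proves (c).\hfill$\square$

\end{document}
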